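# Deterministic Multi-Facility Location: An Unbounded Gap between Bayesian and Dominant-Strategy Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhang (2023) asked whether a Bayesian model can reconcile strategy-proofness with small social cost in facility location. For several facilities, they obtained approximate incentive guarantees under spherical Gaussians and their mixtures. We study exact incentives under arbitrary independent priors, which are known to the designer and may differ between agents. There are $m$ facilities, and an agent pays the $p$th power of her distance to the nearest one, for a fixed $p\ge1$. We prove the following.

(i) In $\mathbb R^d$ with $d\ge2$ and $m\ge2$, deterministic strategy-proof mechanisms, and lotteries over them, guarantee no constant approximation of the expected optimal social cost. This holds even if the agents are i.i.d. with a density and the mechanism is tailored to that density.

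(ii) For all independent priors on $\mathbb R^d$ with finite $p$th moments, some exactly Bayesian strategy-proof mechanism has ratio $O_p(m^{3p+2})$, regardless of the dimension and the number of agents. For atomless priors it is deterministic.

(iii) The same holds with ratio $2^{O_p(m^3)}$ in every metric space whose closed balls are compact.

The mechanisms are equilibria of a veto game. We make no claim about computing them efficiently.

## 1 INTRODUCTION

A planner wishes to open $m$ facilities for $n$ agents whose locations are private. Each agent uses the nearest facility, and no money changes hands. For one facility on a line, the median is truthful and minimizes the total distance (Moulin, 1980). With two facilities, every deterministic strategy-proof mechanism already loses a factor $\Omega(n)$ in the worst case (Lu et al., 2010). With three, deterministic anonymous strategy-proof mechanisms have no finite ratio (Fotakis and Tzamos, 2014).

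Zampetakis and Zhang (2023) proposed to escape such bounds by drawing the locations from a distribution. They observed that a robust estimator is approximately Bayesian strategy-proof, because a few reports barely move it. This yields nearly optimal multi-facility mechanisms for spherical Gaussian mixtures in high dimension. They left open the case in which each agent has her own distribution.

For general priors, insensitivity to individual reports is too costly. Let $m=2$. Suppose that each agent is at $1/\varepsilon$ with probability $\varepsilon\ll1/n$, and is otherwise uniform on $\{0,1\}$. Every fixed placement has expected total distance $\Omega(n)$, while the expected optimum is $O(\varepsilon n^2)$. A good mechanism must sometimes move a facility a long way on the word of one agent.

The Bayesian model relaxes two things at once: it averages the social cost, and it averages the incentive constraints. This leaves a basic question.

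*Do all independent priors admit exactly Bayesian strategy-proof mechanisms with bounded approximation ratio, and is the weaker incentive notion needed to obtain them?*

### 1.1 Our Contributions

We answer the first part affirmatively, under a moment condition, and the second part affirmatively for deterministic mechanisms. An agent's cost is the $p$th power of her distance, so $p=1$ gives the usual $m$-median objective and $p=2$ gives $m$-means. The *ratio* of a mechanism is its expected social cost divided by the expected optimum.

**Dominant strategies.** Averaging the social cost alone does not suffice.

**Theorem 1.1** (Informal; see Theorem 3.1)**.** *Fix $d,m\ge2$ and $p\ge1$. For every $K$, there is an i.i.d. instance in $\mathbb R^d$, with a boundedly supported density, on which every deterministic strategy-proof mechanism has ratio greater than $K$.*

Worst-case lower bounds do not imply this. The mechanism is chosen after the prior, and a product distribution cannot single out an arbitrary family of bad profiles.

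**Bayesian incentives.** Averaging the incentive constraints removes the obstruction.

**Theorem 1.2** (Informal; see Theorems 6.1 and 7.1)**.** *All known independent priors on $\mathbb R^d$ with finite $p$th moments admit an exactly Bayesian strategy-proof mechanism with ratio $O_p(m^{3p+2})$. In any metric space with compact closed balls, the ratio is $2^{O_p(m^3)}$. For atomless priors, the mechanism is deterministic.*

Thus, for two facilities in the plane and the same i.i.d. priors, deterministic mechanisms have a constant ratio under one incentive notion and an unbounded ratio under the other.

**Techniques.** We offer the agents a shrinking sequence of menus and let anyone veto a proposed placement. An agent who is offered her favorite remaining site cannot gain by a veto. This reduces mechanism design to choosing menus on which the agents are likely to have at most $m$ favorites.

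The danger is that nearby agents have different favorites. We show that it suffices to prevent this in $O(m^3)$ small balls at each scale (Lemma 5.1). The lemma compares probabilities up to an absolute constant *factor*, so it remains useful when the optimum is driven by very rare events. A plank theorem then lets us keep Voronoi boundaries away from these balls.

### 1.2 Related Work

**Strategy-proof facility location.** Approximation without money was introduced by Procaccia and Tennenholtz (2013). When cost is linear in distance, lotteries can overcome the deterministic lower bounds. Lu et al. (2010) give a 4-approximation for two facilities that is truthful in expectation. Aziz et al. (2026) give an 8-approximation for three facilities on the line; see also Jia (2026). Our positive result covers every $m$, $d$ and $p$, and needs no lottery when the priors have densities. In exchange, its incentive and cost guarantees are Bayesian.

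**Bayesian analysis.** The closest work is that of Zampetakis and Zhang (2023), whose definition of exact Bayesian strategy-proofness we adopt. On their Gaussian families, their approximate mechanisms have better ratios than ours, run in polynomial time, and do not need the means as input. Auricchio and Zhang (2024) analyze percentile mechanisms on the line for a fixed i.i.d. prior as $n$ grows. With money and independent one-dimensional linear types, Bayesian and dominant-strategy implementation are equivalent (Gershkov et al., 2013), in contrast to our separation.

**Borrowed ideas.** The lower bound uses option sets (Barberà and Peleg, 1990) and a form of the uncompromisingness of Border and Jordan (1983). The ball whose diameter joins two reports also appears in Lin (2020). Shrinking menus are reminiscent of clock auctions (Milgrom and Segal, 2020) and successive voting (Gershkov et al., 2017). Our treatment of large clusters adapts the sampling and nested-center ideas of Indyk (1999) and Mettu and Plaxton (2003).

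## 2 PRELIMINARIES

Let $(M,\operatorname{dist})$ be a *proper* metric space, meaning that its closed balls $B(x,r)$ are compact. The distance to the empty set is $\infty$. Fix $p\ge1$. Constants in $O_p(\cdot)$ depend only on $p$.

Agent $i\in\{1,\dots,n\}$ has location $X_i\sim\mathcal D_i$. The locations are independent and have finite $p$th moments. For a profile $x$, let
$$\mathrm{SC}(x,F)=\sum_i\operatorname{dist}(x_i,F)^p,\qquad \mathrm{OPT}(x)=\min_{1\le|F|\le m}\mathrm{SC}(x,F).$$
Write $v=\mathbb E\,\mathrm{OPT}(X)$.

### 2.1 Mechanism Design

A mechanism $f$ measurably maps reports to $m$ facilities, which may coincide. It may be randomized and may depend on the priors. It has *ratio* at most $K$ if $\mathbb E\,\mathrm{SC}(X,f(X))\le Kv$.

**Definition 2.1** (strategy-proofness)**.** *A deterministic mechanism is strategy-proof if, for all $i,x_i,x_i',x_{-i}$,*
$$\operatorname{dist}(x_i,f(x_i,x_{-i}))\le\operatorname{dist}(x_i,f(x_i',x_{-i})).$$
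*A lottery over such mechanisms is universally strategy-proof.*

**Definition 2.2** (Bayesian strategy-proofness)**.** *A mechanism is Bayesian strategy-proof if, for all $i$ and all $x_i,x_i'\in M$,*
$$\mathbb E\operatorname{dist}(x_i,f(x_i,X_{-i}))^p\le\mathbb E\operatorname{dist}(x_i,f(x_i',X_{-i}))^p.$$

### 2.2 Two Known Results

**Lemma 2.3** (Milgrom and Weber, 1985)**.** *A Bayesian game with finitely many players, finite action sets, bounded measurable payoffs, and independent types in complete separable metric spaces has a Bayes–Nash equilibrium in behavioral strategies.*

**Lemma 2.4** (Glazyrin et al., 2023, Corollary 1.7)**.** *For a nonzero real polynomial of degree $k\ge1$ on $\mathbb R^d$, every closed ball of radius $R$ contains a point at distance at least $R/k$ from its zero set.*

## 3 DETERMINISTIC STRATEGY-PROOF MECHANISMS HAVE UNBOUNDED RATIO

We begin with the negative result.

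**Theorem 3.1** (lower bound for i.i.d. agents)**.** *Let $d,m\ge2$, $p\ge1$ and $K>0$. There are $n>m$ and a boundedly supported distribution on $\mathbb R^d$ with a density such that, for $n$ i.i.d. agents, every deterministic or universally strategy-proof mechanism has ratio greater than $K$.*

Our priors put almost all agents near $m-1$ distant anchors, one of which is the origin. This pins down $m-1$ facilities. Occasionally two agents are elsewhere and compete for the last one. If it opens at $y$, an agent at $x$ travels
$$c(x,y)=\min\{\|x\|,\|x-y\|\}.$$
The next lemma makes this reduction precise. Its proof is in Appendix A.

**Lemma 3.2.** *If Theorem 3.1 fails for some $d,m,p,K$, there are a map $g:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and a dense set $Q\subseteq\mathbb R^d$ such that:*

- *(R1) $c(a,g(a,b))\le c(a,g(a',b))$ and $c(b,g(a,b))\le c(b,g(a,b'))$ for all $a,a',b,b'$.*
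- *(R2) $g(x,0)=g(0,x)=x$ for all $x\ne0$.*
- *(R3) For every $z\in Q$ and unit vector $u$, $\sup_x\langle u,g(x,z)\rangle=\sup_x\langle u,g(z,x)\rangle=\infty$.*

Theorem 3.1 therefore follows from the next lemma. The idea is that some agent must lose a local conflict. She then keeps losing however far she moves along a certain ray, contrary to (R3).

**Lemma 3.3.** *For $d\ge2$, no map satisfies (R1)–(R3).*

*Proof.* Let $U(x)=\{y:\|x-y\|<\|x\|\}$ be the set of sites useful to an agent at $x$. If $y\in U(x)$, then $y\in U(x')$ for every $x'$ on the segment $[y,x]$. We record three facts about $y=g(a,b)$ for $a,b\ne0$. Each also holds with the agents exchanged.

(F1) *We have $c(b,y)\le\|a-b\|$, and $b\mapsto c(b,g(a,b))$ is 1-Lipschitz.* The first claim follows by reporting $0$. For the second, (R1) expresses the function as a minimum of 1-Lipschitz functions.

(F2) *If $y\in U(b)$ and $b'\in[y,b]$, then $g(a,b')=y$.* Let $y'=g(a,b')$. By (R1), $\|b'-y'\|\le\|b'-y\|$ and $\|b-y'\|\ge\|b-y\|$. For $b'\ne b$, only $y'=y$ satisfies both.

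(F3) *If $y\in U(a)\cap U(b)$, then $\langle a-y,b-y\rangle\le0$.* By (F2) and (F1), $\|a-y\|\le\|a-b'\|$ for all $b'\in[y,b]$. Let $b'$ tend to $y$.

**Choosing a line.** Take distinct unit vectors $a,b$ with $\|a-b\|<1/2$, and let $y=g(a,b)$. By (F1), $y\in U(a)\cap U(b)$, so $y\neq0$. Hence $y$ is not a multiple of both $a$ and $b$. By symmetry, assume that it is not a multiple of $a$. By (F2), $g(a',y)=y$ for all $a'\in[y,a]$.

The line through $y$ and $a$ misses the origin. Parametrize it as $\ell(t)=\ell_0+tu$, where $u=(a-y)/\|a-y\|$ and $\ell_0\perp u$. Put $\rho=\|\ell_0\|>0$ and $y=\ell(s_0)$. For $s\le t$, define
$$h(s,t)=c\big(\ell(s),g(\ell(t),\ell(s))\big).$$
Then $h(s,t)=0$ exactly when $g(\ell(t),\ell(s))=\ell(s)$. By (F1), $h$ is continuous in $s$ and $h(s,t)\le t-s$.

**Claim A.** *If $h(s,t)=0$, $s<t\le t'<s+2(t-s)$, and $\ell(s)\in U(\ell(t'))$, then $h(s,t')\in\{0,\|\ell(s)\|\}$.*

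Write $g(\ell(t'),\ell(s))=\ell(s)+w$. The first agent at $\ell(t)$ travels $t-s$ and cannot gain by reporting $\ell(t')$. Hence $\|w\|^2\ge2(t-s)\langle w,u\rangle$.

By (F1), the site $\ell(s)+w$ is useful to $\ell(t')$. If $h(s,t')<\|\ell(s)\|$, it is also useful to $\ell(s)$. Then (F3) gives $\|w\|^2\le(t'-s)\langle w,u\rangle$, and the two inequalities force $w=0$.

**Claim B.** *If $h(s,t)=0$ and $0<t-s<\rho$, then $h(r,t)=0$ for all $r\in[s,t]$.*

Suppose that $h(r_0,t)>0$. Let $r$ be the largest number in $[s,r_0]$ with $h(r,t)=h(r_0,t)/2$, and write $g(\ell(t),\ell(r))=\ell(r)+w$. This site is useful to both agents, by (F1) and $t-r<\rho$. Thus $\|w\|=h(r,t)>0$, and (F3) gives $\langle w,u\rangle>0$. For $r'$ slightly above $r$, reporting $\ell(r)$ shows that $h(r',t)<h(r,t)$. By continuity, this contradicts the choice of $r$.

**Moving along the line.** Call $s$ *good* if $h(s,t)=0$ for all $t\in[s,s+\rho)$. It suffices to check one $t\in(s,s+\rho)$. Smaller values then follow from (F2). Larger values follow by iterating Claim A, since $h(s,t')\le t'-s<\rho\le\|\ell(s)\|$.

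In particular, $s_0$ is good. If $s$ is good, Claim B shows that every number in $[s,s+\rho)$ is good. So every $s\ge s_0$ is good.

Let $s_1=\max\{s_0,0\}$. For $t\ge s\ge s_1$ we have $\ell(s)\in U(\ell(t))$. Suppose that $h(s,t)=0$ whenever $s\ge s_1$ and $0\le t-s<R$, as is true for $R=\rho$. Claim A gives $h(s,t)\in\{0,\|\ell(s)\|\}$ whenever $s\ge s_1$ and $0\le t-s<2R$. For fixed $t$, these $s$ form an interval, and $h(t,t)=0$. Continuity excludes the second value. Doubling $R$ repeatedly gives
$$g(\ell(t),\ell(s_1))=\ell(s_1)\qquad\text{for all }t\ge s_1.$$

**The contradiction.** Choose $z\in Q$ so close to $\ell(s_1)$ that $\ell(s_1)\in U(z)$. The second agent at $z$ can report $\ell(s_1)$, so $g(\ell(t),z)\in U(z)$ for all $t\ge s_1$. This site has norm below $2\|z\|$. The first agent at $\ell(t)$ therefore travels at least $t-2\|z\|$.

By (R3), some fixed report gives her a site $w$ with $\langle u,w\rangle>2\|z\|$. Since $\|\ell(t)-w\|-t\to-\langle u,w\rangle$, that report is profitable for large $t$. This violates (R1). □

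## 4 EXACT BAYESIAN STRATEGY-PROOFNESS FROM NESTED MENUS

We now give a general reduction from Bayesian mechanism design to a geometric problem.

A *menu sequence* is a chain of finite sets $V_0\supseteq V_1\supseteq\dots\supseteq V_J=\{o\}$ in $M$. An agent's *favorite* at level $j$ is her nearest point of $V_j$, with ties broken by a fixed order. Let $j^*(x)$ be the first level at which the profile $x$ has at most $m$ distinct favorites.

Opening the favorites at level $j^*$ need not be truthful, since an agent may prefer to settle for someone else's site at an earlier level. We therefore let her do so.

```
Algorithm 1: The game VETO
Input: a menu sequence V_0, ..., V_J.

List the nonempty subsets of V_0 of size at most m, then those
  of V_1, and so on. Call the list F_1, ..., F_T, so F_T = {o}.
Each agent simultaneously approves a set of indices containing T.
Return F_t for the least index t approved by every agent.
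```

An index $t$ is *safe* for a location $x$ if $\operatorname{dist}(x,F_t)\le\operatorname{dist}(x,F_{t'})$ for all $t'\ge t$. A strategy is *cooperative* if it always approves every safe index. It may approve other indices too.

**Theorem 4.1** (menus to mechanisms)**.** *For independent priors with finite $p$th moments, VETO has a cooperative Bayes–Nash equilibrium. Every such equilibrium has expected social cost at most*
$$\mathbb E\sum_i\operatorname{dist}(X_i,V_{j^*(X)})^p.\tag{4.1}$$
*Consequently, some Bayesian strategy-proof mechanism satisfies this bound. If all priors are atomless, it can be taken deterministic.*

*Proof.* **Existence.** Approving an additional safe index either leaves the outcome unchanged or moves it earlier, to that index. So doing this never hurts.

Divide the cost of type $x$ by $1+\max_t\operatorname{dist}(x,F_t)^p$, and add a penalty of 2 if she omits a safe index. Lemma 2.3 gives an equilibrium of this game. After changing it measurably on null sets, every type plays a best response. These responses are cooperative. By the preceding paragraph, they are also best responses without the penalty.

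**Cost.** In a cooperative equilibrium, let agent $i$ deviate by approving only her safe indices. Let $t^*$ index the set of favorites within level $j^*(X)$. Every later proposal is a subset of $V_{j^*(X)}$, so $t^*$ is safe for everyone. The selected index $t$ is thus at most $t^*$, and it is safe for $i$. Hence
$$\operatorname{dist}(X_i,F_t)\le\operatorname{dist}(X_i,F_{t^*})=\operatorname{dist}(X_i,V_{j^*(X)}).$$
Her expected equilibrium cost is at most that of this deviation. Summing over $i$ gives (4.1).

**The mechanism.** Play each agent's equilibrium strategy at her reported location. Every type plays a best response, so Definition 2.2 holds.

For atomless priors, we purify as in Dvoretzky et al. (1951). Partition the types of agent $i$ into finitely many classes according to the support of their mixed action. Split each class into measurable pieces, one for each action in that support, so that each action keeps its total probability. The distribution of each agent's action is unchanged. By independence, every type still plays a cooperative best response. □

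## 5 COLLISIONS AMONG INDEPENDENT AGENTS

If $m+1$ agents are far apart, the optimum is large. We want menus for which having $m+1$ favorites is not much more likely than this.

Suppose that all priors are supported in a compact set $S$. Fix a Borel set $\Omega\subseteq S$ and a scale $\tau>0$. Agent $i$ is *active* if $X_i\in\Omega$. A *packing* is a set of active agents at pairwise distances greater than $\tau$. Let $\pi=\pi(X)$ be the largest size of a packing.

**Lemma 5.1** (collision lemma)**.** *For every integer $s\ge1$, there is a set $P\subseteq S$ with $|P|\le12s^3$ and the following property. For every measurable finite coloring of $\Omega$ that is constant on $\Omega\cap B(q,7\tau)$ for each $q\in P$,*
$$\Pr(\text{the active agents have at least }s\text{ colors})\le2e^{10}\Pr(\pi\ge s).$$

The coloring is arbitrary outside these balls. Informally, a collision elsewhere is much less likely than an agent landing in empty space. We give the proof in Appendix B.

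## 6 SOCIAL COST ANALYSIS IN EUCLIDEAN SPACE

**Theorem 6.1** (mechanism for independent priors)**.** *For all $n,m,d\ge1$, $p\ge1$ and independent priors on $\mathbb R^d$ with finite $p$th moments, there is a Bayesian strategy-proof mechanism with ratio $O_p(m^{3p+2})$. If the priors are atomless, it can be taken deterministic.*

Until the last step, assume that $v>0$ and that the priors are supported in a compact set $S$. Only Lemma 6.5 uses Euclidean geometry. Put
$$\mu=\sum_i\mathcal D_i,\qquad \Gamma=4\cdot3^p+8,\qquad \tau_j=\Lambda^jv^{1/p},$$
where $\Lambda\ge2$ is chosen below.

### 6.1 Heavy Centers

Large clusters need accurately placed sites. We locate them with the following lemma, proved in Appendix C.

**Lemma 6.2.** *Some set $G$ of at most $2m$ points satisfies $\int\min\{\operatorname{dist}(x,G)^p,v\}\,d\mu(x)\le\Gamma mv$.*

Assign each $x$ with $\operatorname{dist}(x,G)<\tau_0$ to a nearest $h\in G$, and let $w_h$ be the $\mu$-mass assigned to $h$. The unassigned mass is at most $\Gamma m$. Call $h$ *heavy* if $w_h\ge2\Gamma4^pm$. For heavy $h$, set
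$$\rho_{h,j}=(2\Gamma m/w_h)^{1/p}\tau_j\le\tau_j/4.$$
Markov's inequality gives
$$\mu(B(h,\rho_{h,j}))\ge w_h/2\ge80m.\tag{6.1}$$

Order the heavy centers by nonincreasing weight. Let $H_j$ consist of those $h$ at distance greater than $4\rho_{h,j}$ from every earlier heavy center. Then $H_j\supseteq H_{j+1}$, and the balls $B(h,2\rho_{h,j})$ for $h\in H_j$ are disjoint.

From any heavy $h$, we reach $H_j$ by at most $2m$ moves to earlier centers, each of length at most $4\rho_{h,j}$. Hence
$$\operatorname{dist}(h,H_j)\le8m\rho_{h,j}\le2m\tau_j.\tag{6.2}$$

Define
$$\Omega_j=\{x\in S:\operatorname{dist}(x,H_j)>\tau_j\},\qquad s_j=\max\{0,m+1-|H_j|\}.$$
Let $\pi_j$ be the packing number for $(\Omega_j,\tau_j)$. Let $P_j$ be the set from Lemma 5.1 with $s=s_j$, or the empty set if $s_j=0$. Thus $|P_j|\le L:=12(m+1)^3$.

The next lemma shows that heavy clusters remain populated even after conditioning on a rare packing.

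**Lemma 6.3.** $\Pr(\pi_j\ge s_j)\le2\Pr\big(\mathrm{OPT}(X)\ge(\tau_j/2)^p\big)$.

*Proof.* Let $A=\{\pi_j\ge s_j\}$. On $A$, let $W$ be the lexicographically first packing of size $s_j$. Fix $h\in H_j$, and put $B=B(h,\rho_{h,j})$ and $\beta=\mu(B)$. Let $N$ count the agents in $B$, and let $a_t=\Pr(A,N=t)$.

Suppose that $A$ holds, $N=t$, $i\notin W$ and $X_i\notin B$. Resampling $X_i$ into $B$ preserves $A$ and raises $N$ to $t+1$. Therefore
$$(t+1)a_{t+1}=\sum_i\Pr(A,N=t+1,X_i\in B)\ge\mathbb E\Big[\mathbf 1_{\{A,N=t\}}\sum_{i\notin W,\,X_i\notin B}\mathcal D_i(B)\Big]\ge(\beta-s_j-t)a_t.$$
By (6.1), $a_{t+1}\ge2a_t$ whenever $t+1\le\beta/4$. With $b=\lfloor\beta/8\rfloor\ge10m$, we get $a_{t+b}\ge2^ba_t$ for $t\le b$. So $\Pr(A,N\le b)\le2^{-10m}\Pr(A)$.

By a union bound, with probability at least $\Pr(A)/2$, the event $A$ holds and every $B(h,\rho_{h,j})$ with $h\in H_j$ contains at least $w_h/16$ agents.

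In that case, consider the balls $B(X_i,\tau_j/2)$ for $i\in W$ and $B(h,2\rho_{h,j})$ for $h\in H_j$. They are disjoint and number at least $m+1$, so one contains no facility. This costs at least $(\tau_j/2)^p$ for a ball of the first kind. For a ball of the second kind, it costs at least $w_h\rho_{h,j}^p/16\ge\tau_j^p$. □

### 6.2 From Separated Menus to Social Cost

At level $j$, the *blocks* of a finite set $Y\supseteq H_j$ are $H_j$, if it is nonempty, and the singletons of $Y\setminus H_j$. A point is *settled* if one block is nearer to it than every other block by more than $14\tau_j$. A menu sequence is *$\kappa$-fine* if, at every level $j$:

- (M1) $H_j\subseteq V_j$, and distinct blocks of $V_j$ are more than $4m\tau_j$ apart.
- (M2) Every point of $S$ is within $\kappa\tau_j$ of $V_j$.
- (M3) Every point of $P_j$ is settled.

**Lemma 6.4.** *For a $\kappa$-fine sequence with $\kappa\ge m$, the quantity (4.1) is $O_p(m^2\kappa^p\Lambda^p)\,v$.*

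*Proof.* Let $E_j$ be the event that there are more than $m$ favorites at level $j$. Let $E_{-1}$ be the sure event.

Color each point by the block containing its favorite. By (M3), this coloring is constant on $B(q,7\tau_j)$ for $q\in P_j$. By (M1), an agent whose favorite lies outside $H_j$ is active. On $E_j$, there are at least $s_j$ distinct such favorites. Lemmas 5.1 and 6.3 give
$$\Pr(E_j)\le4e^{10}\Pr\big(\mathrm{OPT}(X)\ge(\tau_j/2)^p\big).\tag{6.3}$$
If $s_j=0$, this follows from Lemma 6.3 alone.

The mass not assigned to heavy centers is $O_p(m^2)$, and (M2) bounds its distance to $V_j$. By Lemma 6.2 and (6.2), the remaining mass contributes at most
$$2^{p-1}\Big(\Gamma mv+\sum_{h\text{ heavy}}w_h(8m\rho_{h,j})^p\Big)=O_p(m^{p+2})\tau_j^p$$
to $\int\operatorname{dist}(x,V_j)^p\,d\mu$. The whole integral is therefore $O_p(m^2\kappa^p)\tau_j^p$.

Call agent $i$ *dispensable* if the other agents already have more than $m$ favorites at level $j-1$. This event is independent of $X_i$ and is contained in $E_{j-1}$. On $E_{j-1}$, all but at most $m+1$ agents are dispensable. Hence
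$$\begin{aligned}\mathbb E\Big[\mathbf 1_{E_{j-1}}\sum_i\operatorname{dist}(X_i,V_j)^p\Big]&\le\Pr(E_{j-1})\Big((m+1)(\kappa\tau_j)^p+\int\operatorname{dist}(x,V_j)^p\,d\mu\Big)\\&=O_p(m^2\kappa^p)\,\tau_j^p\Pr(E_{j-1}).\end{aligned}$$
The same bound holds directly for $j=0$.

Since $j^*=j$ implies $E_{j-1}$, it remains to sum over $j$. Pointwise,
$$\sum_{j\ge0}\tau_j^p\,\mathbf 1\{\tau_j^p\le2^p\,\mathrm{OPT}\}\le2^{p+1}\mathrm{OPT}.$$
Together with (6.3), this gives $\sum_j\tau_j^p\Pr(E_{j-1})=O_p(\Lambda^p)v$. □

### 6.3 Constructing the Menus

**Lemma 6.5.** *In $\mathbb R^d$, with $\Lambda=10$, there is a $60L$-fine menu sequence whose last point $o$ is within $\tau_0$ of $S$.*

*Proof.* Let $o$ be the first heavy center, or any point of $S$ if there is none. Take $J$ so large that $|H_J|\le1$ and $S\subseteq B(o,\tau_J)$. Put $V_J=\{o\}$ and $R_j=30L\tau_j$. We work downward, keeping the blocks of $V_j$ more than $R_j$ apart.

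Start level $j$ with $Y=V_{j+1}\cup H_j$. By (6.2), its blocks are more than $R_{j+1}-2m\tau_{j+1}\ge5R_j$ apart. So the following invariant holds: *every $q\in P_j$ within $2R_j$ of $Y$ is settled.*

While some $z\in S$ has $\operatorname{dist}(z,Y)>2R_j$, apply Lemma 2.4 to $B(z,R_j)$ and the polynomial
$$y\mapsto\prod_{q\in P_j}\big(\|y-q\|^2-\operatorname{dist}(q,Y)^2\big).$$
Its degree is at most $2L$, so we obtain $y\in B(z,R_j)$ with
$$\big|\|y-q\|-\operatorname{dist}(q,Y)\big|\ge15\tau_j\qquad\text{for all }q\in P_j.$$
If $P_j$ is empty, take $y=z$. Add $y$ to $Y$.

For each $q$, the new point is either nearer than all old points by at least $15\tau_j$, or farther than the nearest old point by at least $15\tau_j$. The invariant is therefore preserved. Also, $y$ is more than $R_j$ from all old points. Since $S$ is bounded, the process stops.

Let $V_j$ be the final set. It satisfies (M1) and (M2). It satisfies (M3) by the invariant, because $P_j\subseteq S$. □

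*Proof of Theorem 6.1.* For compact supports and $v>0$, combine Theorem 4.1 with Lemmas 6.4 and 6.5.

For unbounded supports and $v>0$, fix a point $x_0$. Obtain $X^r$ by moving each $X_i$ outside $B(x_0,r)$ to $x_0$. By dominated convergence, $v_r=\mathbb E\,\mathrm{OPT}(X^r)\to v$. Build the menus for $X^r$ with $S=B(x_0,r)$, and apply Theorem 4.1 to the original priors. Every menu contains $o$, so (4.1) is at most
$$O_p(m^{3p+2})\,v_r+\mathbb E\Big[\mathbf 1_{\{X\ne X^r\}}\sum_i\big(\operatorname{dist}(X_i,x_0)+r+v_r^{1/p}\big)^p\Big].$$
On $X\ne X^r$ we have $r<\max_i\operatorname{dist}(X_i,x_0)$. So the second term tends to zero by the moment assumption, and a large $r$ suffices.

Finally, suppose that $v=0$. By continuity of OPT, every profile in the product of the supports has at most $m$ distinct points. Move each report to a nearest point of that agent's support, chosen measurably, and open the resulting points. This deterministic mechanism is strategy-proof and has expected cost zero. □

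## 7 MULTIPLE FACILITIES IN GENERAL METRIC SPACES

In a general space we cannot perturb a site. We look instead for a scale at which the points of $P_j$ form well-separated groups.

**Theorem 7.1** (mechanism for proper metric spaces)**.** *Theorem 6.1 holds in every proper metric space, with ratio $2^{O_p(m^3)}$.*

*Proof.* Put $\kappa=\Lambda=4m\cdot10^{L+1}$. It suffices to construct a $\kappa$-fine sequence, since the rest of Section 6 applies unchanged. Choose $V_J$ as in Lemma 6.5.

Given $V_{j+1}$, let $Y=V_{j+1}\cup H_j$. By (M1) and (6.2), its blocks are more than $2m\tau_{j+1}\ge\kappa\tau_j$ apart. Set $r_a=4m\cdot10^a\tau_j$ and $P^0=P_j$. Let $P^{a+1}$ be a maximal subset of $P^a$ whose points are more than $r_{a+1}$ from one another and from $Y$.

Since $|P_j|\le L$, some $a\le L$ has $P^{a+1}=P^a$. The blocks of $Y\cup P^a$ are then more than $10r_a$ apart. Every point of $P_j$ is within $r_1+\dots+r_a\le2r_a$ of this set.

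Keep adding points of $S$ that are more than $10r_a$ from the current set. By compactness, this ends at a finite set $V_j$. Conditions (M1) and (M2) hold because $4m\tau_j<10r_a\le\kappa\tau_j$. Each $q\in P_j$ is within $2r_a$ of one block and more than $8r_a$ from all others. Since $6r_a>14\tau_j$, (M3) holds too. □

## 8 CONCLUSION

For known independent priors with finite $p$th moments, exact Bayesian strategy-proofness is compatible with a ratio that depends only on $m$ and $p$. No randomization is needed when the priors are atomless. For $d,m\ge2$, deterministic dominant-strategy mechanisms admit no such bound, even for i.i.d. agents. Three questions remain.

- What is the best dependence on $m$? We have no matching lower bound for Bayesian mechanisms.
- Can such mechanisms be computed efficiently? Our construction uses the priors and an equilibrium existence theorem.
- For $p>1$, does the separation persist against mechanisms that are only truthful in expectation? Theorem 3.1 does not cover these. For $p=1$ and $m=2$ it cannot, by the result of Lu et al. (2010).

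## A Proof of Lemma 3.2

Constants $C_1,C_2,\dots$ may depend on $d,m,p,K$, but not on $n$.

**The priors.** Enumerate $\mathbb Q^d$, and give its $k$th point $z$ weight $2^{-k}/(1+\|z\|^p)$. For every $k\ge1$ and coordinate vector $e$, add weight $2^{-k}$ at each of $\pm3^{k/p}e$. Normalize to obtain a probability measure $\nu$ whose atoms form a countable dense set $Q\ni0$.

Since $\sum_k3^k4^{-k}<\infty$, independent $Y,Y'\sim\nu$ satisfy $\mathbb E\min\{\|Y\|,\|Y'\|\}^p<\infty$. On the other hand,
$$\nu(z)\|z\|^p\to\infty\quad\text{along each sequence }z=\pm3^{k/p}e.\tag{A.1}$$

Enumerate $Q$. Obtain $\nu_n$ from $\nu$ by moving all mass outside the first $n$ points to $0$. Let $R_n\ge1$ bound the norms in its support, and put $\varepsilon=n^{-2}R_n^{-p}$. The *anchors* are the $m-1$ points $kne_1$ for $0\le k\le m-2$.

Each of the $n$ agents is independently *rare* with probability $\varepsilon$. A rare agent draws a base point from $\nu_n$, and any other agent draws a uniformly random anchor. Her location is her base point plus independent noise, uniform in $B(0,\varepsilon^{2/p})$. This prior has a density and bounded support.

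To bound the optimum, open the anchors and a rare base point of largest norm, if there is one. Ignoring noise, this costs:

- zero with at most one rare agent;
- at most the $p$th power of the smaller norm with two rare agents;
- at most $nR_n^p$ otherwise, which happens with probability at most $(n\varepsilon)^3$.

Including the noise, $v\le C_1(n\varepsilon)^2$.

**Freezing all but two agents.** Suppose that the theorem fails. Then for every $n>m$, some deterministic strategy-proof $f_n$ has expected cost at most $KC_1(n\varepsilon)^2$. Indeed, a lottery meeting this bound has a member that meets it.

Choose uniformly an ordered pair of distinct agents. Draw anchors for the other agents and noise vectors for all agents. Call these choices $\omega$. When the chosen agents have base points $a$ and $b$, let $F_n(a,b)$ be the output and $S_n(a,b)$ the social cost.

We have $(1-\varepsilon)^n\ge1/2$. The event that exactly two agents are rare therefore gives
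$$\mathbb E_\omega\sum_{a,b}\nu_n(a)\nu_n(b)S_n(a,b)\le C_2.$$
An agent who is not rare has base point $0$ with probability $1/(m-1)$. So the event that exactly one agent is rare gives
$$\mathbb E_\omega\sum_a\nu_n(a)\big(S_n(a,0)+S_n(0,a)\big)\le C_2n\varepsilon\le C_2/n.$$

With probability tending to one, each anchor receives at least $n/(2m)$ of the other agents. By Markov's inequality, for large $n$ we can fix an $\omega$ with this property for which both sums are at most ten times their bounds. For fixed $a,b\in Q$ and all large $n$, it follows that
$$S_n(a,b)\le\frac{10C_2}{\nu(a)\nu(b)},\qquad\text{and}\qquad S_n(a,0),\,S_n(0,a)\to0.\tag{A.2}$$

**Passing to the limit.** The number of agents near each anchor tends to infinity. By (A.2), $F_n(a,b)$ has a facility within $o(1)$ of each anchor. These account for $m-1$ distinct facilities. Call the remaining one $g_n(a,b)$.

Along a diagonal subsequence, $g_n$ converges on $Q^2$ to a map $\bar g$ with values in the one-point compactification $\mathbb R^d\cup\{\infty\}$. Setting $c(x,\infty)=\|x\|$ extends $c$ continuously.

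The nonzero anchors escape to infinity, so $\operatorname{dist}(x,F_n(a,b))\to c(x,\bar g(a,b))$ for every fixed $x$. The noise tends to zero. Hence strategy-proofness gives (R1) on $Q$, and (A.2) gives (R2) on $Q$.

For fixed $b\in Q$, (A.1) and (A.2) give $c(z,\bar g(z,b))=o(\|z\|)$ along each sequence in (A.1). So $\bar g(z,b)=z+o(\|z\|)$ there, and likewise for $\bar g(b,z)$. Every unit vector has positive inner product with some signed coordinate vector, which proves (R3).

**Extending to all reports.** Choose maps $r_k:\mathbb R^d\to Q$ that fix $Q$ and move each point by at most $1/k$. By Tychonoff's theorem, the maps $(a,b)\mapsto\bar g(r_k(a),r_k(b))$ have a cluster point $g$ in the topology of pointwise convergence.

The $k$th map satisfies (R1) up to an additive $2/k$. For $x\neq0$ and large $k$, it sends $(x,0)$ and $(0,x)$ to $r_k(x)$. It also agrees with $\bar g$ on $Q^2$. Thus $g$ satisfies (R1)–(R3). Finally, replace the value $\infty$ by $0$, which changes no cost. □

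## B Proof of Lemma 5.1

Let $\nu_i$ be the restriction of $\mathcal D_i$ to $\Omega$. For $Z\subseteq S$, write $N(Z)=\bigcup_{z\in Z}B(z,\tau)$.

**Step 1: choosing $P$.** A *greedy run* selects centers in $S$ one at a time. Among the points at distance at least $5\tau$ from the earlier centers of that run, it takes one whose $\tau$-ball has the largest mass under a specified measure. The maximum exists by compactness and upper semicontinuity. The balls of a run are disjoint, and any $\tau$-ball meets at most one of them.

If any run below has no eligible point left, take its centers as $P$. They cover $S$ within $5\tau$. Active agents within $\tau$ of each other then share a color, and the lemma is immediate. So assume that this does not happen.

The *main run* has $4s^2$ steps. Initially all agents are *ordinary*. Step $t$ uses the sum of $\nu_i$ over the currently ordinary agents, and selects a ball $B_t$ of mass $\alpha_t$. If $\alpha_t>0$, each ordinary agent is charged $\nu_i(B_t)/\alpha_t$. An agent becomes *special* once her total charge reaches $s$.

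There are at most $4s$ special agents, and no total charge exceeds $s+1$. The masses $\alpha_t$ are nonincreasing. Let $\alpha$ be the last one. From now on, "ordinary" refers to the end of this run.

For each special agent $i$, make a separate run of $2s^2$ steps using $\nu_i$. Let $P$ contain the centers of all runs, so $|P|\le12s^3$. Put $P^+=\bigcup_{q\in P}B(q,6\tau)$.

For every $Z\subseteq S$ and every set $W$ of agents with $|Z|,|W|\le s$, we claim that
$$\sum_{i\notin W}\nu_i(\Omega\setminus N(Z))\ge s^2\alpha,\tag{B.1}$$
$$\sum_{i\text{ ordinary}}\nu_i(N(Z)\setminus P^+)\le s\alpha,\tag{B.2}$$
$$\nu_i(N(Z)\setminus P^+)\le\tfrac1s\,\nu_i(\Omega\setminus N(Z))\quad\text{for special }i.\tag{B.3}$$

For (B.1), assume $\alpha>0$. At least $4s^2-s$ balls of the main run miss $N(Z)$. Each carries total charge one, and $W$ accounts for at most $s(s+1)$ in all. The remaining charge is at least $s^2$, and each unit of it represents mass at least $\alpha$.

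If $B(z,\tau)$ is not contained in $P^+$, then $z$ was eligible at the last step of every run. This gives (B.2). It also bounds the left side of (B.3) by $s$ times the last mass in the run of agent $i$. At least $s^2$ balls of that run miss $N(Z)$, which proves (B.3).

**Step 2: extending packings.** Put $\theta=s\alpha$. If removing agent $i$ lowers $\pi$, she belongs to every maximum packing. So for $1\le t\le s$,
$$t\Pr(\pi=t)\ge\sum_i\Pr\big(\pi(X)=t,\ \pi(X_{-i})=t-1\big).$$

Now start from a profile with $\pi=t-1$, and let $W$ be its first maximum packing. Resampling an agent $i\notin W$ into $\Omega\setminus N(X_W)$ produces the $i$th event on the right. By (B.1), the sum is at least $s^2\alpha\Pr(\pi=t-1)$. Hence
$$\Pr(\pi=t)\ge\theta\Pr(\pi=t-1)\qquad(1\le t\le s).$$

If $\theta\ge2$, then $\Pr(\pi\ge s)\ge1/2$ and we are done. Assume $\theta<2$. When $\theta>0$, the last display implies
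$$\Pr(\pi\ge s-r)\le(1+1/\theta)^r\Pr(\pi\ge s)\qquad(r=0,1,2,\dots).\tag{B.4}$$

**Step 3: a scan.** Examine the agents in a fixed order, ordinary agents first. Maintain a set $Z$ of locations, initially empty, and stop if $|Z|=s$.

- An active agent outside $N(Z)$ is *kept*, and her location joins $Z$.
- An active agent in $N(Z)\setminus P^+$ is a *stray*.

Any other active agent examined lies in $P^+$ and within $\tau$ of a kept agent, so the two have the same color. Thus, if there are at least $s$ colors, the kept agents and strays together number at least $s$.

Let $Z_0$ be the set $Z$ after the ordinary agents, and let $K$ count the ordinary strays. Let $g_t(Z_0)$ be the probability, over the special agents, that some of them extend $Z_0$ to a packing of size at least $t$. In particular, $g_t(Z_0)=1$ for $t\le|Z_0|$.

**Step 4: special strays.** We show that
$$\Pr(\text{at least }s\text{ colors})\le e^4\,\mathbb E\,g_{s-K}(Z_0).\tag{B.5}$$
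Condition on the ordinary agents and put $t=s-K$. We may assume $t>|Z_0|$.

A *witness* consists of disjoint sets $I_1,I_2$ of special agents such that $I_1$ extends $Z_0$ to a packing and all members of $I_2$ lie in $\Omega\setminus P^+$. Its size is $|Z_0|+|I_1|+|I_2|$. Let $A_\Sigma$ be the event that some witness of size $t$ has $I_2\subseteq\Sigma$. By Step 3, having $s$ colors implies $A_\Sigma$ when $\Sigma$ contains all special agents. Also, $\Pr(A_\emptyset)=g_t(Z_0)$.

Fix $i\in\Sigma$ and condition on all other agents. There are three cases, in which witnesses are required to have $I_2\subseteq\Sigma$.

- If there is a witness of size $t$ without $i$, both $A_\Sigma$ and $A_{\Sigma\setminus\{i\}}$ hold.
- If there is no witness of size $t-1$ without $i$, neither holds.
- Otherwise, fix a witness of size $t-1$ without $i$, and let $Y=Z_0\cup X_{I_1}$. If $X_i\in\Omega\setminus N(Y)$, then $A_{\Sigma\setminus\{i\}}$ holds. Consequently, $A_\Sigma\setminus A_{\Sigma\setminus\{i\}}$ requires $X_i\in\Omega\cap N(Y)\setminus P^+$.

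By (B.3), $\Pr(A_\Sigma)\le(1+1/s)\Pr(A_{\Sigma\setminus\{i\}})$. Removing the at most $4s$ special agents one at a time proves (B.5).

**Step 5: ordinary strays.** If $\theta=0$, then $K=0$ almost surely by (B.2), and (B.5) finishes the proof. Otherwise, put $\lambda=2(1+1/\theta)$. We claim that, for every $t$,
$$\mathbb E\big[\lambda^Kg_t(Z_0)\big]\le e^{\lambda\theta}\Pr(\pi\ge t).\tag{B.6}$$

When ordinary agent $i$ is examined in state $Z$, she is a stray with probability $b_i(Z)=\nu_i(N(Z)\setminus P^+)$. Weight that outcome by $\lambda$. The transition from $Z$ then has total weight $1+(\lambda-1)b_i(Z)$.

A stray leaves $Z$ unchanged. So the normalized transition is that of a *thinned* scan, which examines $i$ with probability $1/(1+(\lambda-1)b_i(Z))$ and otherwise skips her.

Along every path, $Z$ only grows. By (B.2) applied to its final value, the product of the normalizing factors is at most $e^{\lambda\theta}$. Hence the left side of (B.6) is at most $e^{\lambda\theta}\,\mathbb E\,g_t(Z_0')$, where $Z_0'$ is the output of the thinned scan. That output is still a packing of ordinary agents drawn from the original priors. Therefore $\mathbb E\,g_t(Z_0')\le\Pr(\pi\ge t)$, proving (B.6).

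Finally, $\lambda\theta=2\theta+2<6$. By (B.6) and (B.4),
$$\mathbb E\,g_{s-K}(Z_0)\le\sum_{r\ge0}\lambda^{-r}e^6\Pr(\pi\ge s-r)\le2e^6\Pr(\pi\ge s).$$
Together with (B.5), this proves the lemma. □

## C Proof of Lemma 6.2

Let $A$ be a uniformly random subset of the agents. Let $G_A$ be an optimal placement for $X_A$, chosen measurably as a function of $X_A$. If $A$ is empty, use a fixed point. In either case, $\sum_{a\in A}\operatorname{dist}(X_a,G_A)^p\le\mathrm{OPT}(X)$.

Fix $X$ and partition the agents into the at most $m$ clusters of an optimal placement. Let $c_i$ be the cost of agent $i$ in that placement. Call a cluster $C$ *bad* if $|C\cap A|<|C|/4$. By Chebyshev's inequality, this has probability at most $4/|C|$. So bad clusters contain at most $4m$ agents in expectation.

In every other cluster, give each $i\notin A$ a partner $a\in A$ from the same cluster, using each partner at most three times. Then
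$$\operatorname{dist}(X_i,G_A)^p\le3^{p-1}\big(c_i+c_a+\operatorname{dist}(X_a,G_A)^p\big).$$
These bounds sum to at most $2\cdot3^p\,\mathrm{OPT}(X)$. Therefore
$$\mathbb E\sum_{i\notin A}\min\{\operatorname{dist}(X_i,G_A)^p,v\}\le(2\cdot3^p+4m)v.$$

Given $A$, the placement $G_A$ is independent of each $X_i$ with $i\notin A$. We may thus replace each summand by its integral against $\mathcal D_i$. Add the same inequality for the complement of $A$, and put $G=G_A\cup G_{A^c}$. We obtain
$$\mathbb E\int\min\{\operatorname{dist}(x,G)^p,v\}\,d\mu(x)\le(4\cdot3^p+8m)v\le\Gamma mv.$$
Some realization of $G$ meets this bound. □
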